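# A Direct Proof of Unsupervised Translatability

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised translator must be learned from source sentences that come with no translations. Goldwasser, Gruber, Kalai and Paradise proved that this is possible given a prior over the target language that (1) fits the correct translations, and (2) finds more than a $\gamma$ fraction of the output of every inaccurate translator implausible. Their algorithm selects an accurate translator from a family $\Theta$ with probability $1-\delta$ using $O(\gamma^{-2}\log(|\Theta|/\delta))$ samples.

We prove this theorem in a few lines, with Markov's inequality as the only tail bound. The algorithm and the hypotheses are unchanged, and the sample bound improves to $12\gamma^{-1}\ln(|\Theta|/\delta)$.

A similar calculation shortens the proof of their companion result, that *random sub-tree languages* satisfy (1) and (2). It removes both lemmas on which the original argument rests.

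## 1 Introduction

Recordings of whale communication come without translations into any human language. With this problem in mind, Goldwasser et al. [2022] asked when a prior over plausible translations can take the place of parallel data. Their main theorem (Theorem 3.3, both there and here) shows that a truncated maximum-likelihood algorithm, UNFISHY, succeeds under two conditions.

Their proof places a threshold between the expected score of the correct translator and the expected scores of the inaccurate ones. It then invokes the Chernoff–Hoeffding bound in both directions, to keep every empirical score on its own side of the threshold. We show that the scores need not be estimated at all. Two observations suffice.

- *Only one comparison matters:* a translator can be output only if it scores at least as well as the correct one.

- *That comparison is controlled by a linear function:* for $u,v\in[0,1]$, we have $(3/2)^{u-v}\le 1+u/2-v/3$. When $u$ and $v$ are the two translators' costs on a random sentence, the two conditions bound the mean of the right-hand side by $1-\gamma/12$.

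The complete proof is in Appendix B.2. It has no intermediate threshold, no separate upper and lower deviation events, and no appeal to a concentration theorem. Appendix A discusses earlier work, including the classical sources of the technique.

**On simplicity.** The original proof is also short, once Hoeffding's inequality is granted. That inequality is proved in four steps: Markov's inequality, a chord bound for the exponential, a second-order estimate of a log-moment generating function, and an optimization. Our entire proof uses only the first two. Dropping the second-order estimate is also what saves a factor of $1/\gamma$.

## 2 The framework for unsupervised translation

We use the framework of Goldwasser et al. [2022]. There are finite sets $\mathcal X$ and $\mathcal Y$ of source and target sentences, a *source language* $\mu$ (a distribution over $\mathcal X$), and a *prior* $\rho$ (a distribution over $\mathcal Y$). The candidate *translators* are injections $f_\theta\colon\mathcal X\hookrightarrow\mathcal Y$, indexed by a finite set $\Theta$. An unknown $t\in\Theta$ indexes the *ground truth*.

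Fix a loss $\ell\colon\mathcal Y\times\mathcal Y\to[0,1]$ with $\ell(y,y)=0$, and put

$$\operatorname{err}(\theta):=\mathop{\mathbb E}_{x\sim\mu}\big[\ell(f_t(x),f_\theta(x))\big].$$

The learner may query $\rho$ and receives independent samples $x_1,\dots,x_m\sim\mu$. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one, and set $-\log 0=\infty$.

## 3 Sufficient conditions for translatability

The first condition says that correct translations are not too surprising on average.

**Condition 3.1** ($\eta$-statistically accurate prior)**.**

$$\mathop{\mathbb E}_{x\sim\mu}\big[-\log\rho(f_t(x))\big]\le\eta.$$

The second says that an inaccurate translator gives itself away on a noticeable fraction of sentences.

**Condition 3.2** (No plausible ambiguities, with parameters $\epsilon,\gamma,K$)**.** *For every $\theta\in\Theta$,*

$$\operatorname{err}(\theta)\ge\epsilon\quad\Longrightarrow\quad\Pr_{x\sim\mu}\big[\rho(f_\theta(x))<2^{-K}\big]>\gamma.$$

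The UNFISHY algorithm returns

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{i=1}^m\min\{-\log\rho(f_\theta(x_i)),\,K\},$$

with ties broken arbitrarily.

**Theorem 3.3.** *Let $\epsilon,\gamma,\delta\in(0,1)$ and $\eta,K>0$ with $\eta\le\gamma K/2$. If Conditions 3.1 and 3.2 hold and*

$$m\ge\frac{12}{\gamma}\ln\frac{|\Theta|}{\delta},$$

*then $\operatorname{err}(\hat\theta)<\epsilon$ with probability at least $1-\delta$.*

Since $1/\gamma\le1/\gamma^2$, this contains the original theorem. Appendix B gives an example and then the proof.

For comparison, the Occam bound for supervised translation asks for $\epsilon^{-1}\ln(|\Theta|/\delta)$ labeled samples. Thm. 3.3 has the same form, with $\gamma/12$ in place of $\epsilon$.

## 4 Random sub-tree languages

Goldwasser et al. [2022] illustrate their conditions with a random language. Its plausible sentences are the paths of a randomly labeled $b$-ary tree of depth $n$. The sentences actually spoken are the paths of a random $a$-ary sub-tree.

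Verifying Cond. 3.2 for this model is the longest argument in their paper. It partitions the mistranslated sentences into four classes, conditions on the spoken part of a class, and applies a Chernoff bound for negatively correlated variables. In Appendix C we instead reveal the leaves in one order and in the reverse order, and apply Markov's inequality once. This gives the same $\gamma=\epsilon/16$ with a smaller failure probability. The proof of Thm. 3.3 does not depend on this part.

## References

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

David Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

Shafi Goldwasser, David F. Gruber, Adam Tauman Kalai, and Orr Paradise. A theory of unsupervised translation for understanding animal communication. In *NeurIPS Workshop on Information-Theoretic Principles in Cognitive Systems*, 2022.

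Shafi Goldwasser, David F. Gruber, Adam Tauman Kalai, and Orr Paradise. A theory of unsupervised translation motivated by understanding animal communication. In *Advances in Neural Information Processing Systems*, volume 36, 2023. arXiv:2211.11081.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Nick Littlestone and Manfred K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

Nishant A. Mehta and Robert C. Williamson. From stochastic mixability to fast rates. In *Advances in Neural Information Processing Systems*, volume 27, 2014. arXiv:1406.3781.

Tim van Erven, Peter D. Grünwald, Nishant A. Mehta, Mark D. Reid, and Robert C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015. arXiv:1507.02592.

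## A Related work

**Unsupervised translation.** The framework, both conditions, the algorithm and the tree model are due to Goldwasser et al. [2022]. Theirs is the only earlier proof of the theorem that we know. The conference version [Goldwasser et al., 2023] turns to untruncated maximum likelihood and to further models of language. It obtains Occam-type rates when nonsense has prior probability exactly zero, so that one implausible output disqualifies a translator. Such elimination does not prove Thm. 3.3, as Appendix B.1 shows.

**Exponential moments.** Applying Markov's inequality to an exponential is the classical Cramér–Chernoff method [Chernoff, 1952]. The chord bound appears in Hoeffding [1963] and in the analysis of multiplicative weights [Littlestone and Warmuth, 1994]. The mean-one product in Appendix C is a standard exponential martingale, of the kind used by Freedman [1973].

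**Fast rates.** The closest arguments to ours are those of Mehta and Williamson [2014] and van Erven et al. [2015]. They analyze empirical risk minimization through the exponential moment of a difference of losses, under assumptions called stochastic mixability and the central condition. We use the same reduction. Our observation is that Conditions 3.1 and 3.2 bound this moment in one line, with a fixed base. The rate $1/\gamma$ could also be obtained by inserting two multiplicative Chernoff bounds into the original proof, at the price of keeping its threshold and its cited inequalities.

## B Conditions 3.1 and 3.2 imply translatability

### B.1 Intuition from a two-sentence example

Let $\mathcal X=\mathcal Y=\{0,1\}$ with the 0-1 loss. Let the ground truth be the identity, and let the only other translator swap the two sentences. Take $\mu(1)=1/4$ and $\rho(1)=2^{-11}$. The hypotheses of Thm. 3.3 then hold with $K=10$, $\eta=3$ and $\gamma=0.7$.

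Here the ground truth itself produces an implausible sentence a quarter of the time. Discarding every translator that produces one would soon discard both. UNFISHY instead takes a majority vote, and the theorem says that this vote fails with exponentially small probability. Every proof must therefore contain or cite an exponential tail estimate.

To obtain one, give the wrong translator a weight, initially $1$. Multiply it by $3/2$ when a sample favors that translator, and by $2/3$ when a sample favors the ground truth. The wrong translator can win only if its final weight is at least $1$. But each sample multiplies its expected weight by $\frac14\cdot\frac32+\frac34\cdot\frac23=\frac78$. The general proof does the same with fractional votes.

### B.2 Formal statement and proof

**Theorem B.1** (Thm. 3.3, for every sample size)**.** *If Conditions 3.1 and 3.2 hold with $\eta\le\gamma K/2$, then for every $m\ge1$,*

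$$\Pr\big[\operatorname{err}(\hat\theta)\ge\epsilon\big]\le|\Theta|\,(1-\gamma/12)^m\le|\Theta|\,e^{-\gamma m/12}.$$

*Proof.* Let $c_\theta(x):=\frac1K\min\{-\log\rho(f_\theta(x)),K\}\in[0,1]$, and fix $\theta$ with $\operatorname{err}(\theta)\ge\epsilon$. Cond. 3.1 gives $\mathbb E[c_t]\le\eta/K\le\gamma/2$, and Cond. 3.2 gives $\mathbb E[c_\theta]\ge\Pr[c_\theta=1]>\gamma$.

An exponential lies below its chord, so for $u,v\in[0,1]$,

$$(3/2)^{u-v}=(3/2)^u(2/3)^v\le\Big(1+\frac u2\Big)\Big(1-\frac v3\Big)\le1+\frac u2-\frac v3.\tag{1}$$

If $\hat\theta=\theta$, then $\sum_i\big(c_t(x_i)-c_\theta(x_i)\big)\ge0$. By Markov's inequality, independence of the samples, and (1),

$$\Pr[\hat\theta=\theta]\le\mathbb E\prod_{i=1}^m(3/2)^{c_t(x_i)-c_\theta(x_i)}\le\Big(1+\frac\gamma4-\frac\gamma3\Big)^m=\Big(1-\frac\gamma{12}\Big)^m.$$

Sum over all such $\theta$. $\square$

**Other constants.** The same proof covers every $\eta<\gamma K$. Replace $3/2$ by $\lambda=\sqrt{\gamma K/\eta}>1$. Then (1) becomes $\lambda^{u-v}\le1+(\lambda-1)u-(1-1/\lambda)v$, and we get

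$$\Pr\big[\operatorname{err}(\hat\theta)\ge\epsilon\big]\le|\Theta|\Big(1-\big(\sqrt\gamma-\sqrt{\eta/K}\big)^2\Big)^m.$$

This range cannot be widened to $\eta<C\gamma K$ for any $C>1$. In the example of Appendix B.1, take instead $\mu(1)=1/2$ and $\rho(1)=2^{-K-1}$ with $K$ large. The conditions hold with $\eta=K/2+1$ and any $\gamma<1/2$, but the majority vote is wrong with probability $1/2$ for every odd $m$.

## C RT: The tree-based model

### C.1 Random sub-tree languages

Fix a finite vocabulary $\mathcal W$ and integers $n\ge1$ and $1\le a\le b\le|\mathcal W|/4$. Let $\mathcal Y=\mathcal W^n$ and $|\mathcal X|=|\mathcal Y|$. The translators, including $f_t$, are bijections fixed before the language is drawn.

Let $P_0$ and $T_0$ contain only the empty string. For $k=1,\dots,n$, and independently for each $z\in P_{k-1}$, draw a uniformly random sequence of $b$ distinct words $w_{z,1},\dots,w_{z,b}$. Set

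$$P_k:=\{zw_{z,j}: z\in P_{k-1},\ j\le b\},\qquad T_k:=\{zw_{z,j}: z\in T_{k-1},\ j\le a\}.$$

The prior $\rho$ is uniform on $P:=P_n$. The source language $\mu$ is uniform on $f_t^{-1}(T)$, where $T:=T_n\subseteq P$. The first $a$ words of each sequence form a uniformly random $a$-subset of its $b$ words, so this is the model $\mathrm{RT}(\mathcal W,n,a,b)$ of Goldwasser et al. [2022].

### C.2 Translatability in the model

**Theorem C.1.** *Let $\epsilon\in(0,1)$ and $K>0$. A random sub-tree language always satisfies Cond. 3.1 with $\eta=n\log b$. It satisfies Cond. 3.2 with $\gamma=\epsilon/16$, except with probability at most $|\Theta|e^{-\epsilon a^n/48}$.*

The proof of Theorem G.3 in Goldwasser et al. [2022] works with the larger failure probability $4|\Theta|e^{-\epsilon a^n/64}$.[^1] Combining Thm. C.1 with Thm. 3.3, each with failure probability $\delta/2$, gives the following.

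**Corollary C.2.** *Let $\epsilon,\delta\in(0,1)$ and $L:=\epsilon^{-1}\ln(2|\Theta|/\delta)$. If $a^n\ge48L$, $m\ge192L$ and $K\ge32\epsilon^{-1}n\log b$, then $\operatorname{err}(\hat\theta)<\epsilon$ with probability at least $1-\delta$ over the language and the samples.*

### C.3 Proof of Thm. C.1

*Proof.* Cond. 3.1 holds because $\rho=b^{-n}$ on $T$.

For Cond. 3.2, fix $\theta$ and consider the permutation $\pi:=f_\theta\circ f_t^{-1}$ of $\mathcal Y$. Call $y\in T$ *moved* if $\pi(y)\ne y$. Let $M$ be the number of moved sentences, and let $F$ be the number of them with $\pi(y)\notin P$. We have $\operatorname{err}(\theta)\le M/a^n$, and $\rho$ vanishes outside $P$. So if $\theta$ violates Cond. 3.2, then

$$M\ge\epsilon a^n\qquad\text{and}\qquad F\le\epsilon a^n/16\le M/16.\tag{2}$$

By a union bound over $\Theta$, it suffices to show that (2) has probability at most $e^{-\epsilon a^n/48}$.

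**Revealing the leaves.** Condition on $P_{n-1}$ and $T_{n-1}$ throughout. List the $b^n$ pairs $(z,j)$ with $z\in P_{n-1}$ and $j\le b$ in a fixed order, and reveal the corresponding sentences $y_1,y_2,\dots$ of $P$ one at a time. The length-$(n-1)$ prefix $z_i$ of $y_i$, and whether $y_i\in T$, are known in advance. Let $h_i$ be the indicator that $y_i=\pi(y_k)$ for some $k<i$ with $y_k\in T$. Put

$$H:=\sum_ih_i,\qquad p_i:=\Pr[h_i=1\mid y_1,\dots,y_{i-1}].$$

Let $M_z$ count the moved sentences whose image under $\pi$ has prefix $z$. Given the past, $y_i$ is uniform over the one-word extensions of $z_i$ that have not yet appeared, and there are more than $|\mathcal W|-b\ge3b$ of these. If one of them equals $\pi(y_k)$ for an earlier $y_k\in T$, then $y_k$ is moved, because $y_k$ has appeared and $\pi(y_k)$ has not. Hence $p_i\le M_{z_i}/(3b)$ for every outcome. Each prefix occurs $b$ times in the list, so $\sum_ip_i\le M/3$.

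Now define

$$R:=\prod_i\frac{1+h_i/2}{1+p_i/2}.$$

Each factor has mean $1$ given the past, so $\mathbb E[R]=1$. Since $1+p_i/2\le e^{p_i/2}$, we also have $R\ge(3/2)^He^{-M/6}$.

**Reversing the order.** Define $H'$ and $R'$ in the same way, from the same tree, with the list reversed. Then $\mathbb E[R']=1$ and $R'\ge(3/2)^{H'}e^{-M/6}$. A moved sentence whose image lies in $P$ precedes that image in exactly one of the two orders. As $\pi$ is injective, it follows that $H+H'=M-F$.

On the event (2), using $\ln(3/2)>2/5$, we therefore have

$$\frac{R+R'}2\ge\sqrt{RR'}\ge(3/2)^{15M/32}e^{-M/6}\ge e^{3M/16-M/6}=e^{M/48}\ge e^{\epsilon a^n/48}.$$

The left-hand side is nonnegative and has mean $1$. By Markov's inequality, (2) has probability at most $e^{-\epsilon a^n/48}$. $\square$

[^1]: The printed statement of their Theorem G.3 assumes $a^n\ge\log(4|\Theta|/\delta)/(64\epsilon)$, with the 64 in the denominator. We read this as a misprint, since their proof requires the 64 in the numerator and the literal statement is false. To see this, take $n=1$, $a=b=2$, $|\mathcal W|=8$, $K=1$, $\epsilon=1/2$, $\delta=1/8$ and the 0-1 loss, with two translators that differ by a fixed-point-free involution. The involution preserves $P=T$ with probability $1/7>\delta$, and Cond. 3.2 then fails.
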